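# Curvature versus Dimension: Optimal Riemannian Sharpness-aware Bounds for Convex Losses on Stiefel and Fixed-Rank Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian Sharpness-Aware Minimization (RSAM) is motivated by a generalization bound whose remainder has order $\sqrt{d/n}$, for $n$ samples on a $d$-dimensional manifold. We study how far this remainder can be lowered for losses that are convex and Lipschitz in the ambient space. The parameters lie in a ball of radius $R$, and the perturbation radius $\rho$ is at most a small multiple of $R$. We determine the optimal remainder up to universal constants in three cases. On the $m\times p$ Stiefel manifold with the QR or polar retraction, within distance $R\in[1/m,2\sqrt p]$ of a given point, the dimension in the leading term is replaced by $Rd/\sqrt p$, which is $R$ times the mean curvature. On $m\times m$ matrices of rank $r<m/2$, with neighborhoods cut out by Frobenius balls, the leading term is dimension-free, and $d$ enters through a term proportional to $d/(n\rho^2)$. On positive semidefinite matrices of the same rank, $\sqrt{d/n}$ is optimal. The upper bounds follow from one chaining inequality that holds on every manifold.

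## 1 Introduction

Flatness of the loss landscape is a common explanation for generalization. Sharpness-Aware Minimization (Foret et al., 2021) acts on this idea by minimizing the largest training loss near the current parameter. Its justification is that this quantity bounds the population loss up to a remainder, which grows with the number $k$ of parameters.

Truong et al. (2023) extended the method to parameters on a $d$-dimensional submanifold $\mathcal M\subset\mathbb R^k$, perturbing only along $\mathcal M$. Their remainder for Lipschitz losses is
$$\mathcal O\Big(C_{\mathcal M}\rho^2+\sqrt{\tfrac{d+\log(n/\delta)}{n-1}}\Big),$$
where $C_{\mathcal M}$ measures how far the retraction bends away from the tangent space. In this bound, dimension sets the statistical rate and curvature is an additive error.

We show that for convex Lipschitz losses, curvature governs the statistical rate itself. Convex losses are a natural test case. By Jensen's inequality, they satisfy the hypothesis used by Truong et al. that Gaussian perturbations do not lower the population loss. Moreover, convexity alone does not improve the uniform rate $\sqrt{d/n}$ (Feldman, 2016). Our contributions are the following.

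- **General manifolds.** We prove a chaining bound that accounts for how the manifold bends (Theorem 1). On compact subsets of strictly saddle manifolds, the leading term is dimension-free. On closed manifolds with $C_{\mathcal M}R=\mathcal O(1)$ and small $\rho$, the order $\sqrt{d/n}$ cannot be improved (Theorem 2).
- **The Stiefel manifold.** For $1/m\le R\le2\sqrt p$ and $\rho\le cR$, we give matching bounds at every sample size (Theorem 3). The RSAM rate is optimal on the whole manifold, but not near an initialization. For square matrices and $R=1$, the factor $d^{1/2}$ in the leading term becomes $d^{3/8}$.
- **Fixed-rank manifolds.** For $r<m/2$ and Frobenius neighborhoods of radius $\rho\le cR$, we again give matching bounds (Theorem 4). On rank-$r$ matrices the leading term is dimension-free. This gain disappears if perturbations stay in the tangent space, or if the matrices must be positive semidefinite.

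## 2 Related Works

### 2.1 Sharpness-aware bounds

The bounds of Foret et al. (2021), Norton & Royset (2023) and Truong et al. (2023) allow nonconvex losses, and each has a leading term of order at least $\sqrt{\text{dimension}/n}$. Norton and Royset anchor each cell of a cover at an extremizer of the population loss, a device that we also use. Schliserman et al. (2025) show that flat empirical minimizers of convex losses can overfit in high dimension. Yun & Yang (2023) study the convergence of Riemannian SAM.

### 2.2 Convex losses and embedded geometry

The closest precursor of our upper bound is Carmon et al. (2024). They prove that empirical minimizers over the Euclidean unit ball have excess risk $\tilde{\mathcal O}(n^{-1/2}+d/n)$. Their idea is to subtract from each loss its tangent plane at the population minimizer, which leaves a nonnegative remainder. We apply this idea in every cell of a multiscale partition of a nonconvex set. We then control the remainders at all scales through sharpness and curvature.

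Our lower bounds build on Feldman's (2016) randomly activated convex bumps. We arrange the bumps so that perturbations along the manifold barely detect them. The link between saddle manifolds and convex hulls goes back to Osserman (1971). Second-order bounds for Stiefel retractions appear in Jiang et al. (2017); we need and prove an operator-norm version.

## 3 The Optimal Remainder for Riemannian Sharpness

### 3.1 Formulations and notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $B(x,R)$ for a closed ball. The letters $c,C$, with or without numerical subscripts, denote positive universal constants. The relations $\lesssim,\gtrsim,\asymp$ hide only universal constants.

The parameters range over a set $\Theta\subset\mathcal M\cap B(\theta_0,R)$. Each $\theta\in\Theta$ has a neighborhood $\mathcal B_\theta$ with $\theta\in\mathcal B_\theta\subset B(\theta,R)$, which may extend outside $\Theta$. Unless stated otherwise, it is the RSAM neighborhood
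$$\mathcal B_\theta=\{\mathrm{Ret}_\theta(\epsilon):\epsilon\in\mathcal T_\theta\mathcal M,\ \|\epsilon\|\le\rho\},$$
where $\mathrm{Ret}$ is a smooth retraction defined on the whole tangent bundle.

A loss $\ell(\theta,z)$ is *admissible* if it is convex and $1$-Lipschitz in $\theta\in\mathbb R^k$ and $|\ell(\theta_0,z)|\le R$. Other Lipschitz constants follow by scaling. Let $\mathcal L_{\mathcal D}$ be the population loss, and let $\mathcal L_{\mathcal S}$ be the empirical loss on $n$ i.i.d. samples from $\mathcal D$. The optimal remainder is
$$\mathrm{Gap}_n=\sup_{\ell,\mathcal D}\ \mathbb E\,\sup_{\theta\in\Theta}\Big[\mathcal L_{\mathcal D}(\theta)-\sup_{\theta'\in\mathcal B_\theta}\mathcal L_{\mathcal S}(\theta')\Big]_+,$$
where $\ell$ ranges over admissible losses.

By McDiarmid's inequality, the supremum over $\theta$ is within $5R\sqrt{\log(2/\delta)/n}$ of its mean with probability $1-\delta$. All our bounds therefore have high-probability versions. Admissible losses have range $\mathcal O(R)$ on $\Theta$, so $\mathrm{Gap}_n/R$ is the quantity to compare with bounds for unit-range losses. We always have
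$$R/\sqrt n\lesssim\mathrm{Gap}_n\le4R,\tag{1}$$
where the lower bound comes from the constant losses $\pm R$ with equal probabilities.

### 3.2 Our theory development

Suppose a convex loss is lower at $y$ than at $x$. It must then keep rising beyond $x$ along the ray from $y$. Sharpness detects this rise only if the neighborhood of $x$ follows the ray. The next definition measures the failure to do so.

**Definition 1.** For $t\in(0,1]$, the *thickness* of $A\subset\Theta$ is
$$\kappa_t(A)=\sup_{x,y\in A}\ \frac1t\,\mathrm{dist}\big(x+t(x-y),\ \mathrm{conv}\,\mathcal B_x\big).$$

Thickness never exceeds diameter. All proofs are in Appendix A.1.

**Theorem 1.** *Let $t\in(0,1]$, and let $\mathcal A_0=\{\Theta\},\mathcal A_1,\dots$ be finite partitions of $\Theta$, each refining the previous one. Suppose that every $A\in\mathcal A_j$ has diameter at most $D_j>0$ and $\kappa_t(A)\le\kappa_j$. Suppose also that $\log(e|\mathcal A_{j+1}|)\le H_j$. Then, for any system of neighborhoods,*
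$$\mathrm{Gap}_n\lesssim\frac{R+\sum_jD_j}{\sqrt n}+\sum_j\sqrt{\frac{D_j\kappa_jH_j}{n}}+\frac1{tn}\Big(\sum_j\sqrt{D_jH_j}\Big)^2 .$$

The middle term is Dudley's entropy sum, with each diameter replaced by the geometric mean of diameter and thickness.

**Corollary 1.** *Let $h\ge1$, and suppose that for each $j\ge1$ the set $\Theta$ is covered by at most $e^{hj}$ sets of diameter at most $2R2^{-j}$. Then $\mathrm{Gap}_n\lesssim R\min\{1,\sqrt{h/n}\}$. If $\kappa_t(\Theta)=0$, then also*
$$\mathrm{Gap}_n\lesssim R\Big(\frac1{\sqrt n}+\frac h{tn}\Big).$$

Let $\mathrm{II}$ denote the second fundamental form. Call $\mathcal M$ *strictly saddle* at a point if every nonzero normal vector $\nu$ there satisfies $\langle\nu,\mathrm{II}(v,v)\rangle>0$ for some tangent vector $v$.

**Theorem 2.** *Let $\mathcal M$ be a smooth $d$-dimensional submanifold without boundary, with $d\ge1$, and let $\rho>0$.*

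*(a) Suppose that $\Theta=\mathcal M$ is compact, that $\|\mathrm{Ret}_\theta(\epsilon)-\theta-\epsilon\|\le C_{\mathcal M}\|\epsilon\|^2$ for all $\theta,\epsilon$, and that $\rho\le1/(64C_{\mathcal M})$. Then*
$$\mathrm{Gap}_n\gtrsim\frac1{C_{\mathcal M}}\min\Big\{1,\ \frac1{C_{\mathcal M}R}\sqrt{\frac dn}\Big\}.$$

*(b) Suppose that $\Theta$ is compact and $\mathcal M$ is strictly saddle at every point of $\Theta$. Then $\mathrm{Gap}_n\le CR/\sqrt n+C'/n$, where $C$ is universal and $C'$ does not depend on $n$.*

## 4 Exact Rates for Orthogonal Layers and Metric Learning

### 4.1 Orthogonal layers

RSAM constrains a layer to the Stiefel manifold $\mathrm{St}(p,m)=\{X\in\mathbb R^{m\times p}:X^\top X=I\}$. For $m\ge2$ and $1\le p\le m$, its dimension $d=mp-p(p+1)/2$ lies between $mp/4$ and $mp$.

**Theorem 3.** *Let $m\ge2$, $X_0\in\mathrm{St}(p,m)$ and $\Theta=\mathrm{St}(p,m)\cap B(X_0,R)$. Suppose that $1/m\le R\le2\sqrt p$ and $0<\rho\le cR$. With the QR or polar retraction, for every $n\ge1$,*
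$$\mathrm{Gap}_n\asymp R\min\Big\{1,\ \sqrt{\frac dn},\ \sqrt{\frac R{\sqrt p}\cdot\frac dn}+\frac R\rho\cdot\frac dn\Big\}.$$
*With the ambient neighborhoods $\mathcal B_X=B(X,\rho)$ instead,*
$$\mathrm{Gap}_n\asymp R\min\Big\{1,\ \sqrt{\frac dn},\ \frac1{\sqrt n}+\frac R\rho\cdot\frac dn\Big\}.$$

**Remark 1.** The trace of the second fundamental form at $X$ is $-(d/p)X$, which has length $d/\sqrt p$. The effective dimension $Rd/\sqrt p$ is thus the radius times the (unnormalized) mean curvature. The largest normal curvature has order one, so a bound using only $C_{\mathcal M}$ would miss the factor $\sqrt p$. The proof exploits the fact that strongly curved directions are concentrated on few singular values, and so have little entropy.

**Remark 2.** On the whole manifold, where $R=2\sqrt p$, Riemannian sharpness gives the same order as uniform convergence. Ambient sharpness has a dimension-free leading term there. For convex losses, removing the normal perturbations therefore makes the optimal remainder worse. This compares remainders only, since the ambient sharpness term can itself be larger.

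### 4.2 Metric learning and low-rank layers

The metric-learning layer of Truong et al. learns a low-rank Mahalanobis matrix $US^2U^\top$. We consider the manifold $\mathcal M_r^+$ of $m\times m$ positive semidefinite matrices of rank $r$, and the manifold $\mathcal M_r$ of all $m\times m$ matrices of rank $r$. Both have dimension $d\asymp mr$. Their usual retractions are only locally defined, so here we take $\mathcal B_X=\mathcal M\cap B(X,\rho)$.

**Theorem 4.** *Let $1\le r<m/2$, $\Theta=\mathcal M\cap B(0,R)$, $0<\rho\le cR$ and $n\ge1$.*

*(a) For $\mathcal M=\mathcal M_r$,*
$$\mathrm{Gap}_n\asymp R\min\Big\{1,\ \sqrt{\frac dn},\ \frac1{\sqrt n}+\frac{R^2}{\rho^2}\cdot\frac dn\Big\}.$$

*(b) For $\mathcal M=\mathcal M_r^+$, we have $\mathrm{Gap}_n\asymp R\min\{1,\sqrt{d/n}\}$. The same holds for $\mathcal M_r$ with the tangent neighborhoods $\mathcal B_X=(X+\mathcal T_X\mathcal M_r)\cap B(X,\rho)$.*

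The RSAM analysis treats the difference between tangent and manifold neighborhoods as the error $C_{\mathcal M}\rho^2$. On $\mathcal M_r$, this difference is what removes the dimension from the leading term.

## 5 Conclusion

For convex Lipschitz losses, we have determined the optimal remainder of the RSAM bound on Stiefel and fixed-rank manifolds, in the stated ranges of radii. Manifolds of comparable dimension can have different rates, according to the size and signs of their extrinsic curvatures. These results concern bounds that hold uniformly over $\Theta$. They leave open what can be gained by analyzing the trajectory of a particular optimizer.

## References

- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. AISTATS, 2024.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.
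- P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.
- B. Jiang, S. Ma, A. M.-C. So, S. Zhang. Vector transport-free SVRG with general retraction for Riemannian optimization. arXiv:1705.09059, 2017.
- M. Norton, J. Royset. Diametrical risk minimization: theory and computations. *Machine Learning*, 2023.
- R. Osserman. The convex hull property of immersed manifolds. *J. Differential Geometry*, 1971.
- A. Pajor, N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS*, 1986.
- M. Schliserman, S. Vansover-Hager, T. Koren. Flat minima and generalization: insights from stochastic convex optimization. arXiv:2511.03548, 2025.
- T. Truong et al. RSAM: Learning on manifolds with Riemannian sharpness-aware minimization. arXiv:2309.17215, 2023.
- J. Yun, E. Yang. Riemannian SAM: sharpness-aware minimization on Riemannian manifolds. NeurIPS, 2023.

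## A Appendix

### A.1 All proofs

#### A.1.1 Proof of Theorem 1

Write $P$ and $P_n$ for population and sample averages. Every function class below is indexed continuously by a subset of $\mathbb R^k$, so suprema may be taken over countable subclasses.

We use the following consequence of Bousquet's inequality (Boucheron et al., 2013, Theorem 12.5). Suppose that $|f|\le b$ and $Pf^2\le v$ throughout a class, and let $Z=\sup_f|(P-P_n)f|$. Then, with probability at least $1-e^{-y}$,
$$Z\le2\mathbb EZ+\sqrt{2vy/n}+3by/n.\tag{2}$$
The first lemma is a standard peeling argument.

**Lemma 1.** *Let $\mathcal F_1,\dots,\mathcal F_N$ be classes bounded by $b>0$, each with $\mathbb E\sup_{f\in\mathcal F_i}|(P-P_n)f|\le\mu$. For $\lambda\in(0,1]$,*
$$\mathbb E\max_i\sup_{f\in\mathcal F_i}\big[|(P-P_n)f|-\lambda P|f|\big]_+\le2\mu+\frac{12b\log(eN)}{\lambda n}.$$

*Proof.* Put $\tau=8b/(\lambda^2n)$ and fix $y>0$. For each $i$ and each integer $l\ge1$, apply (2) to $\{f\in\mathcal F_i:P|f|\le l\tau\}$, with $v=bl\tau$ and $y_l=y+l+\log N$. All these bounds hold together with probability at least $1-e^{-y}$.

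We have $\sqrt{2bl\tau y_l/n}\le\lambda l\tau/2+by_l/(\lambda n)$. So on this event, every $f$ with $(l-1)\tau\le P|f|\le l\tau$ satisfies
$$|(P-P_n)f|-\lambda P|f|\le2\mu+\lambda\tau-\frac{\lambda l\tau}2+\frac{4by_l}{\lambda n}=2\mu+\frac{4b(2+y+\log N)}{\lambda n}.$$
Integrating the tail finishes the proof. ∎

*Proof of Theorem 1.* We may assume that the sums in the theorem are finite, so $D_j\to0$. Convolving $\ell$ with a smooth density of small support preserves convexity and the Lipschitz constant, and changes its values uniformly by arbitrarily little. We may thus assume that $\ell$ is differentiable in $\theta$, with $|\ell(\theta_0,z)|\le2R$.

**Step 1: one tangent plane per cell.** For a cell $A$, let $\bar A$ be its closed convex hull, and let $a_A$ minimize $\mathcal L_{\mathcal D}$ over $\bar A$. These points do not depend on the sample. Define
$$\phi_A(y,z)=\ell(a_A,z)+\langle\nabla\ell(a_A,z),y-a_A\rangle .$$
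For $y\in\bar A$, optimality gives $\langle\nabla\mathcal L_{\mathcal D}(a_A),y-a_A\rangle\ge0$. Together with convexity and the Lipschitz bound, this yields
$$0\le\ell(y,z)-\phi_A(y,z)\le2\,\mathrm{diam}A,\qquad P(\ell-\phi_A)(y,\cdot)\le\mathcal L_{\mathcal D}(y)-\mathcal L_{\mathcal D}(a_A).\tag{3}$$

Let $A'\in\mathcal A_{j+1}$ have parent $A\in\mathcal A_j$, and put
$$v_{A'}=\phi_{A'}-\phi_A=(\ell-\phi_A)-(\ell-\phi_{A'}).$$
Since $\mathcal L_{\mathcal D}(a_{A'})\ge\mathcal L_{\mathcal D}(a_A)$, inequality (3) shows that for $y\in\bar A'$,
$$|v_{A'}(y,\cdot)|\le2D_j,\qquad P|v_{A'}(y,\cdot)|\le2\big(\mathcal L_{\mathcal D}(y)-\mathcal L_{\mathcal D}(a_A)\big).\tag{4}$$

**Step 2: fluctuations.** The function $v_{A'}$ is affine in $y$, with slope of norm at most $2$. Bounding the variances of its value at one point and of its slope gives
$$\mathbb E\sup_{y\in\bar A'}|(P-P_n)v_{A'}(y,\cdot)|\le4D_j/\sqrt n.$$
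In the same way, $W_*=\sup_{y\in\bar\Theta}|(P-P_n)\phi_\Theta(y,\cdot)|$ has mean at most $5R/\sqrt n$.

Fix weights $\lambda_j>0$ with $\sum_j\lambda_j\le t/8$, and set
$$W=W_*+\sum_{j\ge0}\ \max_{A'\in\mathcal A_{j+1}}\ \sup_{y\in\bar A'}\big[|(P-P_n)v_{A'}(y,\cdot)|-\lambda_jP|v_{A'}(y,\cdot)|\big]_+ .$$
By Lemma 1,
$$\mathbb EW\lesssim\frac{R+\sum_jD_j}{\sqrt n}+\sum_j\frac{D_jH_j}{\lambda_jn}.\tag{5}$$

Fix $x\in\Theta$, and let $A_j\in\mathcal A_j$ be the cells containing it. Write
$$a_j=a_{A_j},\qquad e_j=\mathcal L_{\mathcal D}(x)-\mathcal L_{\mathcal D}(a_j)\in[0,2R],\qquad G=\mathcal L_{\mathcal D}-\mathcal L_{\mathcal S}.$$
Telescoping gives
$$\ell(x,\cdot)=\phi_\Theta(x,\cdot)+\sum_{j\ge0}v_{A_{j+1}}(x,\cdot),\qquad \ell(a_i,\cdot)=\phi_\Theta(a_i,\cdot)+\sum_{j<i}v_{A_{j+1}}(a_i,\cdot),$$
where the first series converges uniformly by (3). For $j<i$ we have $a_i\in\bar A_{j+1}$ and $\mathcal L_{\mathcal D}(a_i)\le\mathcal L_{\mathcal D}(x)$. Hence (4) bounds the mean absolute value of the $j$-th term of either sum by $2e_j$. Therefore, for all $i$,
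$$|G(x)|,\ |G(a_i)|\ \le\ \Gamma:=W+2\sum_j\lambda_je_j.\tag{6}$$

**Step 3: sharpness controls $e_j$.** Let $s=\sup_{\mathcal B_x}\mathcal L_{\mathcal S}-\mathcal L_{\mathcal S}(x)\ge0$. By convexity, $\mathcal L_{\mathcal S}\le\mathcal L_{\mathcal S}(x)+s$ on $\mathrm{conv}\,\mathcal B_x$. The map $y\mapsto\mathrm{dist}(x+t(x-y),\mathrm{conv}\,\mathcal B_x)$ is convex and continuous, so it is at most $t\kappa_j$ on all of $\bar A_j$. It follows that
$$\mathcal L_{\mathcal S}(x)+t\big(\mathcal L_{\mathcal S}(x)-\mathcal L_{\mathcal S}(a_j)\big)\le\mathcal L_{\mathcal S}\big(x+t(x-a_j)\big)\le\mathcal L_{\mathcal S}(x)+s+t\kappa_j .$$
Combining this with (6) gives $e_j\le s/t+\kappa_j+2\Gamma$. Substituting into the definition of $\Gamma$ and using $\sum_j\lambda_j\le t/8$, we get
$$\Gamma\le W+2\sum_j\lambda_j\kappa_j+\frac s4+\frac\Gamma2 .$$
Whenever $W<\infty$, we can rearrange and conclude that
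$$\mathcal L_{\mathcal D}(x)-\sup_{\mathcal B_x}\mathcal L_{\mathcal S}=G(x)-s\le\Gamma-s\le2W+4\sum_j\lambda_j\kappa_j .\tag{7}$$
The right side is nonnegative and does not depend on $x$.

**Step 4: the weights.** With $\Sigma=\sum_j\sqrt{D_jH_j}$, choose
$$\lambda_j=\min\Big\{\sqrt{\frac{D_jH_j}{n\kappa_j}},\ \frac{t\sqrt{D_jH_j}}{8\Sigma}\Big\},$$
where the first entry is infinite if $\kappa_j=0$. Then $\sum_j\lambda_j\le t/8$ and
$$\lambda_j\kappa_j+\frac{D_jH_j}{\lambda_jn}\le2\sqrt{\frac{D_j\kappa_jH_j}n}+\frac{8\Sigma\sqrt{D_jH_j}}{tn}.$$
Summing over $j$ and applying (5) and (7) proves the theorem. ∎

*Proof of Corollary 1.* Turn each cover into a partition, and let $\mathcal A_j$ be the common refinement of the first $j$ of them. We may take $D_j=2R2^{-j}$ and $H_j=2h(j+1)^2$. With $t=1$ and $\kappa_j=D_j$, Theorem 1 gives $\mathrm{Gap}_n\lesssim R(\sqrt{h/n}+h/n)$. Together with (1), this is the first claim. Taking $\kappa_j=0$ gives the second. ∎

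#### A.1.2 A lemma for lower bounds

**Lemma 2.** *Let $\theta_1,\dots,\theta_N\in\Theta$, $0<\gamma\le R$ and $\eta=(\log N)/n$. Let $f_\sigma$, for $\sigma\in\{\pm1\}^N$, be convex $1$-Lipschitz functions with average $u$. Suppose that $f_\sigma=u+\gamma\sigma_i$ on $\mathcal B_{\theta_i}$ for all $i$ and $\sigma$.*

*(i) If $u\le u(\theta_i)+s$ on each $\mathcal B_{\theta_i}$, where $0\le s\le c\gamma$, then $\mathrm{Gap}_n\gtrsim\gamma\min\{1,\sqrt\eta,\gamma\eta/s\}$. The last entry is omitted when $s=0$.*

*(ii) If $q\in(0,1]$, and $w$ is an affine function with $q\|\nabla w\|\le1$ such that $u+w$ is constant on each $\mathcal B_{\theta_i}$, then $\mathrm{Gap}_n\gtrsim\gamma\min\{q,\sqrt{q\eta}\}$.*

*Proof.* Assume $N\ge2$, as otherwise the claims are trivial. We treat both parts at once by supposing that $q\|\nabla w\|\le1$ and $u+w\le(u+w)(\theta_i)+s$ on each $\mathcal B_{\theta_i}$.

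Subtract constants so that $u(\theta_0)=w(\theta_0)=0$. Then $|u|\le2R$ on each $\mathcal B_{\theta_i}$, and $|f_\sigma(\theta_0)|\le|f_\sigma(\theta_1)|+R\le3R$.

Let $z=(\beta,\sigma)$, where $\beta\sim\mathrm{Bernoulli}(q)$ and $\sigma$ is uniform and independent of $\beta$. Put $\ell=\beta f_\sigma+qw$, so that $\ell/3$ is admissible. We have $\mathcal L_{\mathcal D}=q(u+w)$. On $\mathcal B_{\theta_i}$,
$$\mathcal L_{\mathcal S}=\mathcal L_{\mathcal D}+\Big(\frac{n_1}n-q\Big)u-\frac\gamma nV_i,\qquad n_1=\sum_{l\le n}\beta_l,\quad V_i=-\sum_{l\le n}\beta_l\sigma_{l,i}.$$
Since $\mathbb E|n_1/n-q|\le1/(2\sqrt n)$, we obtain
$$3\,\mathrm{Gap}_n\ge\frac\gamma n\,\mathbb E\max_iV_i-qs-\frac R{\sqrt n}.$$

Given $n_1\ge1$, the $V_i$ are independent sums of $n_1$ random signs. Their expected maximum is $\gtrsim\min\{n_1,\sqrt{n_1\log N}\}$. To see this standard fact, split the signs into $b=\min\{n_1,\lfloor\log_2N\rfloor\}$ blocks of size at least $n_1/(2b)$. Run a knockout tournament among $2^b$ indices, deciding round $l$ by block $l$ alone. Each block of the winner then has expected sum $\gtrsim\sqrt{n_1/b}$.

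If $qn\ge1$, the Paley–Zygmund inequality gives $\Pr(n_1\ge qn/2)\ge1/8$. If $qn<1$, then $\Pr(n_1\ge1)\ge qn/2$. In both cases, absorbing $R/\sqrt n$ by (1) gives
$$C\,\mathrm{Gap}_n\ge c_0\gamma\min\{q,\sqrt{q\eta}\}-qs.\tag{8}$$

Part (ii) is the case $s=0$. For part (i), take $w=0$. If $s=0$, take $q=1$. Otherwise put $a=c_0\gamma/(2s)$, which is at least $1$ when $c\le c_0/2$, and take $q=\min\{1,a^2\eta\}$. If $a^2\eta\le1$, the right side of (8) equals $c_0\gamma a\eta/2$. If $a^2\eta>1$, it is at least $c_0\gamma\min\{1,\sqrt\eta\}/2$. ∎

We will twice use the following construction, adapted from Feldman (2016). Suppose that there are unit vectors $\nu_i$ with
$$\langle\nu_j,\theta_j-\theta_i\rangle\ge4\gamma\quad(i\ne j),\qquad\mathcal B_{\theta_i}\subset B(\theta_i,\gamma).\tag{9}$$
Set $f_\sigma(y)=\max_j[\langle\nu_j,y-\theta_j\rangle+\gamma\sigma_j]$. On $\mathcal B_{\theta_i}$, the $i$-th term is at least $-2\gamma$ and every other term is at most $-2\gamma$. So Lemma 2 applies, with $u(y)=\langle\nu_i,y-\theta_i\rangle$ on $\mathcal B_{\theta_i}$.

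#### A.1.3 Proof of Theorem 2

(a) Fix $x\in\mathcal M$ and put $\tau=1/(4C_{\mathcal M})$. Every unit vector $\nu\in\mathcal T_x\mathcal M$ satisfies
$$\langle\nu,\mathrm{Ret}_x(2\tau\nu)-x\rangle\ge2\tau-4C_{\mathcal M}\tau^2=\tau.$$
In particular $\tau\le2R$.

Let $a=d\tau^2/(64R^2)$ and $N=\lfloor e^a\rfloor$. Draw $\nu_1,\dots,\nu_N$ independently and uniformly from the unit sphere of $\mathcal T_x\mathcal M$. Let $\theta_i$ be the lexicographically first maximizer of $\langle\nu_i,\cdot\rangle$ on $\mathcal M$, so that $\langle\nu_i,\theta_i-x\rangle\ge\tau$.

For a fixed vector $v$ with $\|v\|\le1$, the spherical cap bound states that $\Pr(\langle\nu_j,v\rangle>\varepsilon)\le e^{-d\varepsilon^2/2}$. Since $\theta_i$ is independent of $\nu_j$ for $i\ne j$, it gives $\Pr(\langle\nu_j,\theta_i-x\rangle>\tau/2)\le e^{-2a}$. As $N(N-1)<e^{2a}$, some outcome avoids all these events.

Also $\mathcal B_\theta\subset B(\theta,2\rho)$ and $2\rho\le\tau/8$. Thus (9) holds with $\gamma=\tau/8$. By maximality of $\theta_i$, Lemma 2(i) applies with $s=0$ and gives $\mathrm{Gap}_n\gtrsim\tau\min\{1,\sqrt{(\log N)/n}\}$. Combining this with (1) and $1+\log N\ge a$ proves the claim.

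(b) For $\theta\in\Theta$ and a unit vector $\nu\in\mathbb R^k$, let $g(\theta,\nu)=\max_{y\in\mathcal B_\theta}\langle\nu,y-\theta\rangle$. If $\nu$ has a nonzero tangential component, a short step along that component shows that $g>0$. If $\nu$ is normal, then
$$\langle\nu,\mathrm{Ret}_\theta(\varepsilon v)-\theta\rangle=\tfrac12\varepsilon^2\langle\nu,\mathrm{II}(v,v)\rangle+o(\varepsilon^2),$$
so again $g>0$. By continuity and compactness, $g\ge g_0$ for some $g_0>0$. The separation theorem then gives $B(\theta,g_0)\subset\mathrm{conv}\,\mathcal B_\theta$. Hence $\kappa_t(\Theta)=0$ for $t=\min\{1,g_0/(2R)\}$. Apply Corollary 1 with $h=k\log5$. ∎

#### A.1.4 Proof of Theorem 3

The tangent space at $X$ consists of the matrices $\xi$ with $X^\top\xi$ skew-symmetric. The normal component of a matrix $\Delta$ is $\frac12X(X^\top\Delta+\Delta^\top X)$. We use the standard bound $\mathbb E\|\mathbf G\|_{\rm op}\le2\sqrt m$ for an $m\times p$ standard Gaussian matrix $\mathbf G$.

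**Lemma 3.** *For the QR and polar retractions, $\|\mathrm{Ret}_X(\xi)-X-\xi\|\le\min\{1,\|\xi\|_{\rm op}\}\,\|\xi\|$.*

*Proof.* Write $X+\xi=\mathrm{Ret}_X(\xi)\,T$. The left side equals $\|T-I\|$, and $T^\top T=I+\xi^\top\xi$. Thus $\|T^{-1}\|_{\rm op}\le1$. The eigenvalues of $T$ are positive reals, so they are at least $1$. Therefore
$$\|T-I\|^2=\|\xi\|^2-2(\mathrm{tr}\,T-p)\le\|\xi\|^2 .$$

It remains to show that $\|T-I\|\le\|\xi^\top\xi\|$. In the polar case, this follows from $T=(I+\xi^\top\xi)^{1/2}$. In the QR case, $T$ is upper triangular and $T^{-\top}$ is lower triangular with diagonal entries $1/T_{ii}\le1$. So each entry of $T-I$ is at most the corresponding entry of $T-T^{-\top}$ in absolute value. Finally, $T-T^{-\top}=T^{-\top}\xi^\top\xi$ has norm at most $\|\xi^\top\xi\|$. ∎

In particular, $\mathcal B_X\subset B(X,2\rho)$.

**Lemma 4.** *For $m\ge2$ and $0<R\le2\sqrt p$, the set $\mathrm{St}(p,m)\cap B(X_0,R)$ contains at least $e^d$ points at mutual distance at least $c_1R$, where $c_1<1$.*

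*Proof.* The tangential component of $\mathbf G$ at $X_0$ is standard Gaussian in the tangent space, and its operator norm is at most $2\|\mathbf G\|_{\rm op}$. By Markov's inequality, the tangent vectors with $\|\xi\|_{\rm op}\le8\sqrt m$ have Gaussian measure at least $1/2$.

A ball of radius $\sqrt d/10$ has Gaussian measure at most $(2\pi)^{-d/2}$ times its volume, hence at most $(\sqrt e/10)^d\le6^{-d}$. A maximal $\sqrt d/10$-separated set of such tangent vectors therefore has at least $6^d/2\ge e^d$ elements.

Scale these vectors by $\alpha R/(8\sqrt{mp})$, where $\alpha=1/1280$. They now have operator norm at most $\alpha R/\sqrt p\le2\alpha$, Frobenius norm at most $\alpha R$, and separation at least $\alpha R/160$. By Lemma 3, retracting moves each point $X_0+\xi$ by at most $2\alpha^2R$. The resulting points lie in $B(X_0,R)$ and are $\alpha R/320$-separated. ∎

**Upper bounds.** Corollary 1 with $h=mp\log5$ gives $\mathrm{Gap}_n\lesssim R\min\{1,\sqrt{d/n}\}$. Put $t=\rho/(2R)$. For ambient neighborhoods $\kappa_t(\Theta)=0$, so the corollary also gives the rest of that upper bound.

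For retraction neighborhoods, let $X,Y\in\Theta$ and $\Delta=X-Y$. Orthogonality gives $X^\top\Delta+\Delta^\top X=\Delta^\top\Delta$. So the tangential component of $\Delta$ at $X$ is $\xi=\Delta-\frac12X\Delta^\top\Delta$. It satisfies $\|\xi\|\le\|\Delta\|\le2R$. Since $\|\Delta\|_{\rm op}\le2$, it also satisfies $\|\xi\|_{\rm op}\le2\|\Delta\|_{\rm op}$. Hence $\mathrm{Ret}_X(t\xi)\in\mathcal B_X$, and Lemma 3 gives
$$\|X+t\Delta-\mathrm{Ret}_X(t\xi)\|\le\tfrac t2\|\Delta^\top\Delta\|+t^2\|\xi\|_{\rm op}\|\xi\|\le3t\,\|\Delta\|_{\rm op}\|\Delta\|.\tag{10}$$

We therefore partition $\Theta$ in the operator norm. We use the dual Sudakov inequality (Pajor & Tomczak-Jaegermann, 1986): for any norm $\|\cdot\|_*$, the Euclidean unit ball is covered by $\exp(C(\mathbb E\|\mathbf G\|_*)^2/\varepsilon^2)$ balls of $\|\cdot\|_*$-radius $\varepsilon$.

Let $J\ge0$ be the least integer with $4^J\ge p$. For $j\le J$, the inequality covers $\Theta$ by $\exp(Cm4^j)$ operator-norm balls of radius $R2^{-j}$. Beyond level $J$, each halving of the radius multiplies the number of balls by at most $5^{mp}$.

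Turn the covers at levels $1,\dots,j$ into partitions, and let $\mathcal A_j$ be their common refinement. By (10) and $\|\Delta\|\le2^J\|\Delta\|_{\rm op}$, Theorem 1 applies with
$$D_j=2R\min\{1,2^{J-j}\},\qquad\kappa_j=6R2^{-j}D_j,\qquad H_j=\begin{cases}Cm4^j,&j\le J,\\ Cmp\,(1+j-J)^2,&j>J.\end{cases}$$
The two entropy sums are dominated by their terms at $j=J$, so
$$\sum_jD_j\lesssim R(1+J),\qquad\sum_j\sqrt{D_j\kappa_jH_j}\lesssim R\sqrt{Rm\sqrt p},\qquad\sum_j\sqrt{D_jH_j}\lesssim\sqrt{Rmp}.$$
Since $Rm\ge1$, we have $1+J\lesssim p^{1/4}\le\sqrt{Rm\sqrt p}$. Theorem 1 now gives
$$\mathrm{Gap}_n\lesssim R\sqrt{\frac{Rm\sqrt p}n}+\frac{R^2mp}{\rho n},$$
which is the required bound because $d\asymp mp$.

**Lower bounds.** Take the points $X_1,\dots,X_N$ of Lemma 4. Let $u(Y)=\|Y-X_0\|^2/(8R)$ on $B(X_0,2R)$, continued radially with slope $1/2$ outside this ball. Then $u$ is convex and $\frac12$-Lipschitz.

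Fix a smooth function $\psi$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/9,\infty)$, and put
$$b_i(Y)=\psi\big(\|Y-X_i\|^2/(c_1R)^2\big).$$
These functions have disjoint supports in the interior of $B(X_0,2R)$, where $\nabla^2u=I/(4R)$. They satisfy $\|\nabla b_i\|\le C/R$ and $\|\nabla^2b_i\|_{\rm op}\le C/R^2$. So for $\gamma=c_2R$ with $c_2$ small, every function
$$f_\sigma=u+\gamma\sum_i\sigma_ib_i$$
is convex and $1$-Lipschitz. If $2\rho\le c_1R/4$, then $f_\sigma=u+\gamma\sigma_i$ on $\mathcal B_{X_i}$, for either type of neighborhood. Lemma 2(i) with $s=\rho$ gives
$$\mathrm{Gap}_n\gtrsim R\min\Big\{1,\sqrt{\frac dn},\frac{Rd}{\rho n}\Big\}.\tag{11}$$
Together with (1), this settles the ambient case.

On the manifold, $\|Y-X_0\|^2=-2\langle X_0,Y-X_0\rangle$. So the affine function $w(Y)=\langle X_0,Y-X_0\rangle/(4R)$ satisfies $u+w=0$ on every retraction neighborhood $\mathcal B_{X_i}$. Since $\|\nabla w\|=\sqrt p/(4R)$, Lemma 2(ii) applies with $q=R/(2\sqrt p)\le1$.

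If $q\ge d/n$, it gives $\mathrm{Gap}_n\gtrsim R\sqrt{qd/n}$, which we add to (11). If $q<d/n$, then $\sqrt{qd/n}\le Rd/(\rho n)$, and (11) already suffices. ∎

#### A.1.5 Proof of Theorem 4

**Upper bounds.** Each $X\in\Theta$ can be written as $UV^\top$, with $U,V\in\mathbb R^{m\times r}$, $\|U\|_{\rm op}\le1$ and $\|V\|\le R$. For $\varepsilon\le1$, nets for the two factors cover $\Theta$ by $(3/\varepsilon)^{2mr}$ balls of radius $2\varepsilon R$. So Corollary 1 applies with $h\asymp mr$ and gives $\mathrm{Gap}_n\lesssim R\min\{1,\sqrt{d/n}\}$ in every case.

For (a), it remains to prove that $\kappa_t(\Theta)=0$ for $t=\tau/3$, where $\tau=\rho^2/(3R^2)$. Let $X,Y\in\Theta$ and $\Delta=X-Y$. Let $\Pi_1$ and $\Pi_2$ project onto the column and row spaces of $X$. Then
$$\Delta=\Pi_1\Delta+(I-\Pi_1)\Delta\Pi_2+Z,\qquad Z=-(I-\Pi_1)Y(I-\Pi_2).$$
The matrices $X+\tau\Pi_1\Delta$ and $X+\tau(I-\Pi_1)\Delta\Pi_2$ have rank at most $r$, and they lie within $2R\tau<\rho$ of $X$. Hence they belong to the closure of $\mathcal B_X$.

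The normal component $Z$ has rank at most $r$ and $\|Z\|\le R$. Take singular value decompositions
$$X=\sum_{i\le r}\alpha_iu_iv_i^\top,\qquad Z=\sum_{i\le r}\beta_iu_i'v_i'^\top .$$
Since $2r\le m$, we can choose both $\{u_i,u_i'\}_{i\le r}$ and $\{v_i,v_i'\}_{i\le r}$ orthonormal. The two matrices
$$X_\pm=\sum_{i\le r}\big(\sqrt{\alpha_i}\,u_i\pm\sqrt{\tau\beta_i}\,u_i'\big)\big(\sqrt{\alpha_i}\,v_i\pm\sqrt{\tau\beta_i}\,v_i'\big)^\top$$
have rank $r$ and midpoint $X+\tau Z$. Moreover,
$$\|X_\pm-X\|^2=\sum_i(2\tau\alpha_i\beta_i+\tau^2\beta_i^2)\le3\tau R^2=\rho^2 .$$
Thus $X+\tau Z\in\mathrm{conv}\,\mathcal B_X$. Averaging this point with the previous two shows that $X+t\Delta$ lies in the closure of $\mathrm{conv}\,\mathcal B_X$. Corollary 1 completes the upper bound.

**Lower bounds.** Apply Lemma 4 to $\mathrm{St}(r,m-r)$ with radius $\sqrt r$. It gives $W_1,\dots,W_N$ with $\log N\ge mr/8$ and $\|W_i-W_j\|\ge c_1\sqrt r$. Define
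$$U_i=\frac1{\sqrt2}\begin{pmatrix}I\\W_i\end{pmatrix},\quad V_i=\frac1{\sqrt2}\begin{pmatrix}I\\-W_i\end{pmatrix},\quad X_i=\frac R{\sqrt r}U_iU_i^\top,\quad\nu_i=-\frac1{\sqrt r}V_iV_i^\top .$$
The columns of $(U_i,V_i)$ are orthonormal. Hence $X_i\in\mathcal M_r^+\subset\mathcal M_r$, $\|X_i\|=R$, $\|\nu_i\|=1$ and $\langle\nu_i,X_i\rangle=0$.

Since $\mathrm{tr}(V_j^\top U_i)=\|W_i-W_j\|^2/4$, for $i\ne j$ we have
$$\langle\nu_j,X_j-X_i\rangle=\frac Rr\|V_j^\top U_i\|^2\ge\frac R{r^2}\big(\mathrm{tr}\,V_j^\top U_i\big)^2\ge\frac{c_1^4R}{16}.$$
So (9) holds with $\gamma=c_1^4R/64$ whenever $\rho\le\gamma$. On $\mathcal B_{X_i}$, the average function is
$$u(Y)=-\mathrm{tr}(V_i^\top YV_i)/\sqrt r,\qquad\text{with }u(X_i)=0.$$

This expression is nonpositive when $Y$ is positive semidefinite. It vanishes when $Y\in X_i+\mathcal T_{X_i}\mathcal M_r$, because such a matrix has the form $U_iA^\top+A'U_i^\top$. Lemma 2(i) with $s=0$ therefore proves (b).

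For (a), let $Y\in\mathcal M_r\cap B(X_i,\rho)$, and let $\Pi$ project onto the column space of $Y$. Then $\|YV_i\|=\|(Y-X_i)V_i\|\le\rho$. Since $\Pi$ has rank $r$,
$$\|\Pi V_i\|^2\le r-\|\Pi U_i\|^2=\|(I-\Pi)U_i\|^2=\frac r{R^2}\|(I-\Pi)(X_i-Y)\|^2\le\frac{r\rho^2}{R^2}.$$
Consequently $u(Y)=-\langle\Pi V_i,YV_i\rangle/\sqrt r\le\rho^2/R$. Lemma 2(i) with $s=\rho^2/R$ gives
$$\mathrm{Gap}_n\gtrsim R\min\Big\{1,\sqrt{\frac dn},\frac{R^2d}{\rho^2n}\Big\}.$$
Adding the lower bound in (1) completes the proof. ∎
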